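# Distribution-Aware Off-Policy Evaluation and the Limits of Variance Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the smallest error attainable in off-policy evaluation (OPE) for time-inhomogeneous linear Markov decision processes (MDPs) with horizon $H$ and $K$ episodes. Min, Wang, Zhou and Gu (2021) bounded the error of variance-weighted regression and asked for a matching instance-dependent lower bound. We show that none exists in general. On a four-dimensional instance, their bound is of order $H^2/\sqrt K$ and their estimator has error of order at least $H^{3/2}/\sqrt K$. Yet error $O(\sqrt{H/K})$ is attainable on every linear MDP with the same logged features and comparable variance-weighted covariances. For finitely supported features we compute the worst-case inefficiency of variance weighting exactly: it is finite if and only if the convex hull of the features is a simplex.

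Our algorithm, `DA-OPE`, uses the conditional distribution of the next-state value, and its sample size requirement does not involve the number of states. Its leading constant is locally minimax over the relabelled copies of any regular instance, as long as states far outnumber episodes. In that regime the semiparametric efficiency bound can understate the optimal error by a factor of order $H$.

## 1 Introduction

Off-policy evaluation estimates the value of a target policy from episodes logged by another policy. In linear MDPs the standard estimator is Fitted Q-Iteration (FQI), analyzed by Duan, Jia and Wang (2020). Min et al. (2021) weighted each sample by the inverse of the estimated variance of the next-state value. Their algorithm, `VA-OPE`, has error
$$\tilde O\Big(\sum_h\|\mathbf v_h\|_{\Lambda_h^{-1}}\big/\sqrt K\Big),$$
where $\mathbf v_h$ is the mean feature of the target policy and $\Lambda_h$ is the variance-weighted feature covariance. This holds once $K$ exceeds a polynomial that does not involve the number of states. They left open whether an instance-dependent lower bound matches it. A second candidate for the optimal error is the semiparametric efficiency bound (Xie, Yang and Zhang, 2023), which describes one fixed MDP as $K\to\infty$.

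For large state spaces, neither candidate is correct. In a linear MDP, the probability of each possible next value is a linear function of the features. A logged pair that almost never produces a particular value measures that function almost without noise, even if its total variance is large. One weight per sample cannot use this information. The efficiency bound uses it separately for every next state, which is impossible while most states have never been seen.

Our contributions are as follows.

- We propose `DA-OPE` (Distribution-Aware Off-Policy Evaluation), which uses one weight per sample and per possible next value. With its default parameters, its leading term never exceeds that of `VA-OPE` (Theorem 4.1).
- We prove a matching lower bound, with the exact constant, around every regular instance. The optimal constant drops to the efficiency bound when $K$ passes the number of states, up to a logarithmic factor (Theorem 4.3).
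- We determine when variance weighting is instance optimal, by computing its exact worst-case loss for every finitely supported feature distribution (Theorem 4.5).
- We construct an example in which the bound of Min et al. improves by a factor of order $H^{3/2}$, the largest possible under constant reward noise. The example rules out any matching lower bound in terms of $\mathbf v_h$ and $\Lambda_h$ (Theorem 5.1).

**Notation.** We write $\|\mathbf x\|_A=\sqrt{\mathbf x^\top A\mathbf x}$, $[m]=\{1,\dots,m\}$, and $\mathbf e_i$ for the standard basis vectors. The letter $C$ and the symbols $\lesssim,\asymp$ refer to absolute constants unless stated otherwise.

## 2 Preliminaries

### 2.1 Markov Decision Processes

We consider an episodic MDP with states $\mathcal S$, actions $\mathcal A$, horizon $H$, transitions $\mathbb P_h$ and mean rewards $r_h$. A state-action pair is written $x=(s,a)$. The conditional mean and variance of $V(s')$ given $x$ are $\mathbb P_hV(x)$ and $\mathbb V_hV(x)$.

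**Assumption 2.1 (Linear MDP).** For a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$,
$$\mathbb P_h(\cdot\mid x)=\phi(x)^\top\mu_h(\cdot),\qquad r_h(x)=\phi(x)^\top\gamma_h .$$
Given $x$, the observed reward lies in $[0,1]$, has variance at most $\sigma_r^2\le1/4$, and is independent of the next state.

Since $\phi^\top\mu_h(\mathcal S)\equiv1$, the features lie in a hyperplane that misses the origin.

### 2.2 Off-policy Evaluation

The target policy $\pi$ and the initial distribution $\xi_1$ are known. Let $V_h$ and $Q_h=\phi^\top\mathbf w_h$ be the value functions of $\pi$. The goal is to estimate $v_1^\pi=\int V_1\,d\xi_1$. Let $\phi_h^\pi(s)=\int\phi(s,a)\,\pi_h(da\mid s)$, with $\phi^\pi_{H+1}=0$ and $\mathbf w_{H+1}=0$.

Write $\mathbb E_h$ and $\mathbb E_{\pi,h}$ for expectations over the stage-$h$ pair under the behavior and target policies. As in Min et al. (2021), define
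$$\mathbf v_h=\mathbb E_{\pi,h}[\phi],\quad \Sigma_h=\mathbb E_h[\phi\phi^\top],\quad \sigma_h^2=\max\{1,\mathbb V_hV_{h+1}\}+1,\quad \Lambda_h=\mathbb E_h[\phi\phi^\top/\sigma_h^2].$$

**Assumption 2.2 (Coverage).** $\Sigma_h\succeq\kappa I$ for all $h$ and some $\kappa>0$.

Both assumptions hold throughout. The data are independent trajectories of the behavior policy, each giving one tuple $(x,r,s')$ per stage. Our upper bounds also hold, with the same proofs, under the stage sampling of Min et al., in which the tuples of different stages are independent.

**Definition 2.3.** An instance is *regular* if $\mathcal S$ and $\mathcal A$ are finite, all transition probabilities are positive, and every reward has variance exactly $\sigma_r^2$, which may be zero.

## 3 Algorithm

### 3.1 Regression-Based Estimators and Their Variances

For a bounded function $q\ge0$ of $x$ and a vector $\mathbf b$, let
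$$G_h(q,\mathbf b)=\inf\{\mathbb E_h[q\psi^2]:\ \psi\text{ bounded},\ \mathbb E_h[\psi\phi]=\mathbf b\}.$$
We call such a $\psi$ *feasible for* $\mathbf b$. If $q$ is bounded away from zero, Cauchy–Schwarz gives
$$G_h(q,\mathbf b)=\mathbf b^\top\big(\mathbb E_h[\phi\phi^\top/q]\big)^{-1}\mathbf b,\quad\text{attained at }\psi=\phi^\top\big(\mathbb E_h[\phi\phi^\top/q]\big)^{-1}\mathbf b/q. \tag{1}$$

Suppose the next state falls in one of finitely many cells, and cell $j$ has probability $p_j(x)$ and value $z_j$. Take any vector $\mathbf c$ and any $\psi_j$ feasible for $z_j\mathbf v_h-\mathbf c$. Evaluated at the observed cell, $\psi_j(x)$ has mean $\mathbb E_{\pi,h}[\mathbb P_hV_{h+1}]-\mathbf c^\top\mu_h(\mathcal S)$, and the offset is known. Its second moment is $\sum_j\mathbb E_h[p_j\psi_j^2]$. This suggests the following costs for transitions and rewards:
$$T_h(p,z)=\inf_{\mathbf c}\sum_jG_h(p_j,\,z_j\mathbf v_h-\mathbf c),\qquad R_h=\sigma_r^2\|\mathbf v_h\|^2_{\Sigma_h^{-1}} .$$

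For a regular instance we compare three coefficients:
$$\begin{aligned}
\mathsf W&=\textstyle\sum_hG_h(\sigma_r^2+\mathbb V_hV_{h+1},\ \mathbf v_h),\\
\mathsf D&=\textstyle\sum_h\big(R_h+T_h(p,z)\big)&&\text{with the level sets of }V_{h+1}\text{ as cells},\\
\mathsf E&=\textstyle\sum_h\big(R_h+T_h(p,z)\big)&&\text{with single states as cells}.
\end{aligned}$$
They correspond to the best **w**eighting, the value **d**istribution, and the **e**fficiency bound.

**Proposition 3.1.** For a regular instance,
$$\sigma_r^2H\le\mathsf E\le\mathsf D\le\mathsf W\le\sum_h\|\mathbf v_h\|^2_{\Lambda_h^{-1}} .$$
Consider weighted FQI with a fixed ridge parameter, whose weight functions converge in probability to positive limits. This includes `VA-OPE`. Then $\sqrt K(\hat v-v_1^\pi)$ is asymptotically centered normal with variance at least $\mathsf W$.

### 3.2 The Proposed Algorithm

**Encodings.** An encoding of $V:\mathcal S\to[0,H]$ consists of numbers $z_j$ and functions $g_j\ge0$, for $j\in[m]$, with $\sum_jg_j=1$ and $\sum_jz_jg_j=V$. We use two encodings, with $m\ge2$.

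- The *grid encoding* has $\Delta=H/(m-1)$, $z_j=(j-1)\Delta$ and $g_j=(1-|V-z_j|/\Delta)_+$. This is the categorical projection of Bellemare, Dabney and Munos (2017).
- The *state encoding*, for $\mathcal S=[m]$, has $z_j=V(j)$ and $g_j(s)=\mathbf 1\{s=j\}$.

Fix $\eta\in(0,1]$. From the encoding of $V_{h+1}$, define the smoothed probabilities
$$q_j=\mathbb P_hg_j+\eta\big(\mathbb E_h[\mathbb P_hg_j]+1/m\big). \tag{2}$$
They satisfy $q_j\ge\eta/m$ and $\sum_jq_j=1+2\eta$. We denote $\sum_h(R_h+T_h(q,z))$ by $\mathsf D_{m,\eta}$ for the grid encoding and by $\mathsf E_\eta$ for the state encoding. Neither definition requires regularity. The *default* is the grid encoding with $m=H+1$ and $\eta=1/(4H^2)$.

**Final estimator.** We write FQI as a forward reweighting of the rewards and add a mean-zero correction at each stage. Below, $\hat{\mathbb E}_h$ and $\check{\mathbb E}_h$ average over the stage-$h$ tuples of $\mathcal D$ and $\mathcal D_2$. Singular matrices are pseudo-inverted.

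> **Algorithm 1 (`DA-OPE`).**
>
> **Input:** independent datasets $\mathcal D_1,\mathcal D_2,\mathcal D$ with $n,n,K$ episodes, an encoding, and $\eta$.
>
> Run unweighted, unregularized FQI on $\mathcal D_1$. Clip the resulting value functions to $[0,H]$ and call them $\tilde V_h$. Set $\hat{\mathbf v}_1=\mathbf v_1$.
>
> **For** $h=1,\dots,H$:
>
> 1. Let $(\tilde z_j,\tilde g_j)_j$ encode $\tilde V_{h+1}$. Let $\tilde p_j$ be the least-squares fit of $\tilde g_j(s')$ on $\phi(x)$ at stage $h$ of $\mathcal D_2$.
> 2. $\tilde q_j\leftarrow(\tilde p_j)_++\eta(\check{\mathbb E}_h[\tilde g_j(s')]+1/m)$.
> 3. $\hat\Sigma_h\leftarrow\hat{\mathbb E}_h[\phi\phi^\top]$ and $\hat\Omega_j\leftarrow\hat{\mathbb E}_h[\phi\phi^\top/\tilde q_j]$.
> 4. $\hat{\mathbf c}\leftarrow(\sum_j\hat\Omega_j^{-1})^{-1}\sum_j\tilde z_j\hat\Omega_j^{-1}\hat{\mathbf v}_h$.
> 5. $\omega\leftarrow\phi^\top\hat\Sigma_h^{-1}\hat{\mathbf v}_h$ and $\psi_j\leftarrow\phi^\top\hat\Omega_j^{-1}(\tilde z_j\hat{\mathbf v}_h-\hat{\mathbf c})/\tilde q_j$.
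> 6. $Y_h\leftarrow\hat{\mathbb E}_h\big[\omega(x)(r-\tilde V_{h+1}(s'))+\sum_j\psi_j(x)\tilde g_j(s')+\phi(x)^\top\hat\Sigma_h^{-1}\hat{\mathbf c}\big]$.
> 7. $\hat{\mathbf v}_{h+1}\leftarrow\hat{\mathbb E}_h[\omega(x)\phi^\pi_{h+1}(s')]$.
>
> **Output:** $\hat v=\sum_hY_h$, clipped to $[0,H]$.

## 4 Theoretical Results

### 4.1 OPE Error Bound

The first result holds for arbitrary state and action spaces.

**Theorem 4.1.** Let $\epsilon\in(0,1)$ and suppose that
$$K\ge n\ge C\,\frac{dH^5m^4}{\kappa^4\eta^2\epsilon^2}\log\frac{dmHK}{\epsilon}. \tag{3}$$
Then Algorithm 1 with the grid encoding satisfies
$$\sqrt{\mathbb E(\hat v-v_1^\pi)^2}\le\frac{(1+\epsilon)\sqrt{\mathsf D_{m,\eta}}+\epsilon}{\sqrt K}.$$
For the default parameters, $\mathsf D_{m,\eta}\le\sum_h\|\mathbf v_h\|^2_{\Lambda_h^{-1}}$. For the state encoding, the error bound holds with $\mathsf E_\eta$ in place of $\mathsf D_{m,\eta}$, and with $m=|\mathcal S|$ in place of $m^4$ in (3).

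### 4.2 A Matching Lower Bound

A guarantee that does not involve the number of states must still hold after states are split and renamed. We use this to define the local minimax risk.

**Definition 4.2.** A regular instance $M'$ is an *$L$-fold copy* of a regular instance $M$ if:

1. they have the same $H$, $\sigma_r$ and $\mathbf v_h$, and the same law of logged features at every stage;
2. for each $h$ there is an $L$-to-one surjection $f_h:\mathcal S'\to\mathcal S$ with $\mu_h'(s)=\mu_h(f_h(s))/L$ and $V'_{h+1}=V_{h+1}\circ f_h$.

A linear MDP is *$\rho$-close* to $M'$ if it differs from $M'$ only in its transition and reward laws, and these have densities in $[1-\rho,1+\rho]$ with respect to those of $M'$.

All copies of $M$ have the same $\Sigma_h,\Lambda_h,\mathsf W,\mathsf D$ and $\mathsf E$. Define
$$\mathcal R(K,L,\rho)=K\,\inf_{\hat v}\,\sup\ \mathbb E(\hat v-v_1^\pi)^2 .$$
The supremum is over MDPs that are $\rho$-close to an $L$-fold copy of $M$. The estimator receives $K$ trajectories together with $\mathcal S,\mathcal A,\phi,\pi$ and $\xi_1$.

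**Theorem 4.3.** For every regular instance $M$ and every sequence of positive integers $L_K$,
$$\lim_{\rho\to0}\liminf_{K\to\infty}\mathcal R(K,L_K,\rho)=\lim_{\rho\to0}\limsup_{K\to\infty}\mathcal R(K,L_K,\rho)=
\begin{cases}\mathsf D&\text{if }L_K/K\to\infty,\\ \mathsf E&\text{if }L_K\log K/K\to0.\end{cases}$$
Suitably tuned, `DA-OPE` approaches both values. The lower bound $\mathsf E$ also holds over the MDPs that are $\rho$-close to $M$ itself.

**Remark 4.4.** Consider mean squared error bounds whose remainder is uniform over state spaces. Suppose the leading coefficient is equal on all copies of $M$ and varies uniformly continuously under $\rho$-perturbations. By Theorem 4.3, that coefficient is at least $\mathsf D$ at $M$. Copies need not preserve the joint law of the current and next features, so the theorem does not exclude gains from that law.

### 4.3 When Variance Weighting Is Optimal

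Let $d\ge2$. Let $\nu$ be a finitely supported law on the unit ball, whose support spans $\mathbb R^d$ and lies in a hyperplane missing the origin. Let $\mathcal P$ be the convex hull of the support. If $\mathcal P$ is a simplex with vertices $\mathbf u_i$ and barycentric coordinates $w_i$, set
$$\Gamma(\nu)=\max_{i\in[d]}\frac{\mathbb E_\nu[w_i]}{\nu(\{\mathbf u_i\})}.$$
Otherwise set $\Gamma(\nu)=\infty$.

**Theorem 4.5.** Over all regular instances with $\mathsf W>0$ whose logged features have law $\nu$ at every stage,
$$\sup\frac{\mathsf W}{\mathsf D}=\sup\frac{\mathsf W}{\mathsf E}=\Gamma(\nu).$$
For any regular instance, $\mathsf W\le\Gamma\,\mathsf E$ whenever the largest of the stagewise constants, $\Gamma$, is finite.

**Remark 4.6.** In the simplex case the question of Min et al. has a positive answer, provided the stage errors are summed in squares. If $\sigma_r>0$, then $\sigma_h^2\le2(\sigma_r^2+\mathbb V_hV_{h+1})/\sigma_r^2$. Hence the normalized local minimax risk at $M$ itself is asymptotically at least
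$$\mathsf E\ \ge\ \frac{\sigma_r^2}{2\Gamma}\sum_h\|\mathbf v_h\|^2_{\Lambda_h^{-1}} .$$
Tabular features have $\Gamma=1$. The proof attains the ratio $\Gamma$ by regressing on the vertex samples alone. So, for a fixed finite feature law, variance information does not improve the worst-case ratio of weighted regression.

### 4.4 Overview of the Proof Technique

For Theorem 4.1, the correction terms are exactly orthogonal to the logged features. The error is therefore a martingale over the stages, and the estimated weights affect only its variance (Appendix B).

For Theorem 4.3, we rename the copied states by a random permutation that preserves values. A name then carries no information beyond its value unless it is observed twice. This happens for only $O(K^2/L)$ samples per stage (Appendix C).

For Theorem 4.5, we create one next state for each facet of $\mathcal P$, with a probability that vanishes on that facet. If $\mathcal P$ is not a simplex, these zeros can make $\mathsf D$ vanish while $\mathsf W$ stays positive (Appendix D).

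## 5 Examples

For a probability vector $p\in\mathbb R^3$ and $f\in\{0,\pm1\}$, let $\phi(p,f)=(\frac{\sqrt3}2p,\frac12f)\in\mathbb R^4$. Let $\nu_0$ be uniform on nine points: the three *corners* $\phi(\mathbf e_i,0)$ and the six *edge points* $\phi(\frac{\mathbf e_i+\mathbf e_k}2,\pm1)$ with $i<k$. This law satisfies Assumption 2.2 with $\kappa=1/12$.

For $A\ge1$, let $\mathcal M_A$ contain every linear MDP, with any state space and any target policy, whose logged features have law $\nu_0$ at each stage and which satisfies
$$A^{-1}\Lambda_h^0\preceq\Lambda_h\preceq A\Lambda_h^0,\qquad\Lambda_h^0=\mathrm{diag}\big(1,1,1,(H-h+1)^{-2}\big).$$

**Theorem 5.1.**

(a) For the default parameters, $\mathsf D_{m,\eta}\le C_AH$ throughout $\mathcal M_A$, where $C_A$ depends only on $A$. Hence `DA-OPE` has root mean squared error $O_A(\sqrt{H/K})$ uniformly on $\mathcal M_A$ once $K$ exceeds a polynomial in $H$.

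(b) For an absolute constant $A$ and every $H\ge2$, the class $\mathcal M_A$ contains a regular three-state instance with $\sigma_r=1/5$ and
$$\sum_h\|\mathbf v_h\|_{\Lambda_h^{-1}}\asymp H^2,\qquad\mathsf W\asymp H^3,\qquad\mathsf D\asymp\mathsf E\asymp H .$$

By part (a), one cannot obtain a matching lower bound by passing to a harder MDP with the same feature law, $\mathbf v_h$ and $\Lambda_h$.

Of the gap $H^{3/2}$, a factor $\sqrt H$ comes from adding the stage errors linearly. The other factor $H$ is lost by every estimator covered by Proposition 3.1. No larger gap is possible at constant $\sigma_r$, because $\sigma_h^2\le2H^2$ gives $\sum_h\|\mathbf v_h\|_{\Lambda_h^{-1}}\le\sqrt{2H^3\mathsf E}/\sigma_r$.

The two regimes of Theorem 4.3 can also be far apart.

**Proposition 5.2.** For every $H\ge2$ there is a regular three-state instance with $d=3$, $\mathsf W\asymp\mathsf D\asymp H^3$ and $\mathsf E\asymp H$.

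Every copy of this instance has an efficiency bound corresponding to error $\sqrt{H/K}$. When $L/K\to\infty$, the minimax error near these copies is nevertheless of order $H^{3/2}/\sqrt K$.

## 6 Related Work

**Off-policy evaluation.** The lower bound of Duan et al. (2020) concerns instances whose next values have variance of maximal order. Yin et al. (2022) and Xiong et al. (2023) extend variance weighting to policy optimization, with minimax rather than instancewise lower bounds. Efficiency in the tabular case is due to Yin and Wang (2020). The simplex condition is a form of the anchor assumption of Yang and Wang (2019). Our error decomposition builds on the forward form of FQI and its telescoping analysis, as presented by Li and Jiang (2026).

**Efficiency bounds.** The closest work is Xie et al. (2023). They characterize the variance bound for regular estimators in linear MDPs, and attain it when a nuisance function is estimated at rate $n^{-1/4}$. Our $\mathsf E$ is the bound of this kind for the present model, and we claim no novelty for its form. What is new here is the optimality of $\mathsf D$, the transition between $\mathsf D$ and $\mathsf E$, and the exact comparison with variance weighting.

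That extra conditional moment restrictions can improve on weighted least squares is classical (Zellner, 1962; Chamberlain, 1987). So is the possibility that an efficiency bound is unattainable (Ritov and Bickel, 1990). Mou, Wainwright and Bartlett (2022) find a loss of efficiency in contextual bandits when contexts outnumber samples. Foster et al. (2022) hide structure among many random states to prove offline RL lower bounds.

**Distributional methods.** Lyle, Castro and Bellemare (2019) give settings in which linear distributional and expected-value algorithms have the same means. Wang et al. (2024) obtain variance-dependent bounds from distributional methods. Theorem 5.1 exhibits a gain for estimating the mean that variance weighting cannot reproduce.

## 7 Conclusion and Future Work

For finitely supported features, variance weighting is instance optimal up to a constant exactly when their convex hull is a simplex. In general, the optimal coefficient over large copies of an instance is determined by the conditional law of the next value.

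We have not optimized the polynomial in (3), and the exact constants in Theorem 4.3 are asymptotic. It remains to determine the risk when $K$ is proportional to the number of states, and to quantify what next-state features can add.

## Appendix A. Basic Properties and Proof of Proposition 3.1

Write $\bar V=\mathbb P_hV_{h+1}$. The function $G_h$ is increasing and positively homogeneous in $q$. When $q$ is a function of $\phi$, Jensen's inequality lets us take $\psi$ to be one too, so only the law of $\phi$ matters. Replacing each $z_j$ by $az_j+b$ multiplies $T_h$ by $a^2$.

**Lemma A.1.**

(i) If $\psi$ is feasible for $\mathbf v_h$, then $\mathbb E_h\psi=1$, $R_h\le\sigma_r^2\mathbb E_h\psi^2$, and $T_h(q,z)\le\mathbb E_h[\psi^2\sum_jq_j(z_j-\bar V)^2]$.

(ii) Suppose $\sum_jq_j\le3$. Moving each vector $z_j\mathbf v_h$ in the definition of $T_h$ by at most $t$ in Euclidean norm changes $\sqrt{T_h}$ by at most $2t/\kappa$.

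(iii) $T_h(q,z)$ is upper semicontinuous in $q$ under uniform convergence.

*Proof.* (i) The first claim follows from $\phi^\top\mu_h(\mathcal S)\equiv1$, and the second from (1) with $q=1$. For the third, take $\psi_j=(z_j-\bar V)\psi$ and $\mathbf c=\mathbb E_h[\bar V\psi\phi]$.

(ii) For a displacement $\mathbf b_j$, add $\phi^\top\Sigma_h^{-1}\mathbf b_j$ to $\psi_j$. This function is bounded by $t/\kappa$. Apply Minkowski's inequality.

(iii) $T_h$ is an infimum of continuous linear functions of $q$. ∎

*Proof of Proposition 3.1.* Part (i) gives $\|\mathbf v_h\|^2_{\Sigma_h^{-1}}=G_h(1,\mathbf v_h)\ge1$ and $\mathsf D\le\mathsf W$. Giving each state the function $\psi_j$ of its level set shows $\mathsf E\le\mathsf D$. The last inequality follows from $\sigma_r^2+\mathbb V_hV_{h+1}\le\sigma_h^2$.

For weighted FQI, backward induction and the law of large numbers give $\hat V_h\to V_h$ in probability. For `VA-OPE`, the same induction shows that the weights converge to $\sigma_h^{-2}$. The Bellman equation gives
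$$\hat v-v_1^\pi=\sum_h\mathbb E_{\pi,h}[\hat Q_h-r_h-\mathbb P_h\hat V_{h+1}].$$
By the normal equations, the $h$-th term equals
$$\hat{\mathbb E}_h\big[\hat\psi_h(x)\big(r+\hat V_{h+1}(s')-r_h(x)-\mathbb P_h\hat V_{h+1}(x)\big)\big]+O_P(1/K),$$
where $\hat\psi_h$ converges in probability to a function $\psi_h$ feasible for $\mathbf v_h$.

This is a finite combination of centered empirical averages with convergent coefficients. So we may replace $\hat\psi_h$ and $\hat V_{h+1}$ by their limits at cost $o_P(K^{-1/2})$. The resulting stage terms are uncorrelated. The central limit theorem gives the variance $\sum_h\mathbb E_h[\psi_h^2(\sigma_r^2+\mathbb V_hV_{h+1})]\ge\mathsf W$. ∎

## Appendix B. Proof of Theorem 4.1

We use three concentration inequalities.

- *Matrix Chernoff* (Tropp, 2012). Take $N$ i.i.d. positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $B$. Their average is $\succeq(1-\epsilon)I$ except with probability at most $de^{-N\epsilon^2/(2B)}$.
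- *Bernstein* (Tropp, 2012). Take $N$ i.i.d. centered vectors in $\mathbb R^d$ with norm at most one and mean squared norm at most $s$. Their average has norm above $t$ with probability at most $(d+1)e^{-Nt^2/(2s+2t/3)}$.
- *Hoeffding* (Pinelis, 1994). A sum of independent centered Hilbert-space vectors with norms at most $b_k$ has norm above $t$ with probability at most $2e^{-t^2/(2\sum_kb_k^2)}$.

It suffices to take $\epsilon\le1/4$ and prove the bound with $C\epsilon$ in place of $\epsilon$. Put $\zeta=\log(dmHK/\epsilon)$ and $\alpha=C_1\sqrt{d\zeta/n}/\kappa$, with $C_1$ a large constant. Under (3),
$$H^{5/2}\alpha/\kappa\le\epsilon,\qquad\text{and, for the grid encoding,}\quad 4Hm^2\alpha\le\epsilon\eta. \tag{4}$$
By a union bound, all concentration events in Steps 1 and 2 hold except with total probability at most $\epsilon^2/(KH^2)$.

### Step 1: Accuracy of FQI

We claim that, for all $h$,
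$$\|\tilde V_h-V_h\|_\infty\le2H^2\alpha,\qquad\|\hat{\mathbf v}_h-\mathbf v_h\|_2\le2H\alpha. \tag{5}$$
Consider any of the three datasets, of size $N\ge n$, and use hats for its empirical quantities. Matrix Chernoff gives $\hat\Sigma_h\succeq(1-\epsilon)\Sigma_h$. Let
$$B_h=\int\mu_h(ds')\,\phi^\pi_{h+1}(s')^\top,\quad\hat B_h=\hat\Sigma_h^{-1}\hat{\mathbb E}_h[\phi(x)\phi^\pi_{h+1}(s')^\top],\quad\hat\gamma_h=\hat\Sigma_h^{-1}\hat{\mathbb E}_h[\phi(x)r].$$
Given the stage-$h$ pairs $x_k$, the error $\hat B_h-B_h$ is a sum of independent centered matrices. Their Frobenius norms are at most $b_k=2\|\hat\Sigma_h^{-1}\phi(x_k)\|_2/N$, and
$$\sum_kb_k^2=4\,\mathrm{tr}(\hat\Sigma_h^{-1})/N\le8d/(\kappa N).$$
Hoeffding's inequality gives $\|\hat B_h-B_h\|_F\le\sqrt\kappa\,\alpha$, and likewise $\|\hat\gamma_h-\gamma_h\|_2\le\sqrt\kappa\,\alpha$.

The norm $|\mathbf w|=\sup_x|\phi(x)^\top\mathbf w|$ lies between $\sqrt\kappa\|\mathbf w\|_2$ and $\|\mathbf w\|_2$. In this norm and its operator norm, $B_h$ and $\gamma_h$ have size at most one, and their errors have size at most $\alpha$. A product of at most $H$ estimated factors therefore has error at most $(1+\alpha)^H-1\le2H\alpha$.

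The FQI coefficient vector is $\sum_{i\ge h}\hat B_h\cdots\hat B_{i-1}\hat\gamma_i$, and $\hat{\mathbf v}_h^\top=\mathbf v_1^\top\hat B_1\cdots\hat B_{h-1}$. Since $|\mathbf v_1^\top\mathbf w|\le|\mathbf w|\le\|\mathbf w\|_2$, the bounds (5) follow.

### Step 2: Accuracy of the Weights

Fix $h$. Put $p_j^\circ=\mathbb P_h\tilde g_j$ and $\bar p_j=\mathbb E_hp_j^\circ$, and let $q_j^\circ$ be (2) with $\tilde g_j$ in place of $g_j$.

For the state encoding, $q_j^\circ=q_j$. For the grid encoding, $g_j$ is $1/\Delta$-Lipschitz in the value. So (4) and (5) give $|q_j^\circ-q_j|\le4Hm\alpha\le\epsilon q_j$.

Given $\mathcal D_1$, the vectors $\phi(x)(\tilde g_j(s')-p_j^\circ(x))$ in $\mathcal D_2$ are i.i.d. and centered. They have norm at most one and mean squared norm at most $\bar p_j$. By Bernstein's inequality, their average has norm at most
$$C\big(\sqrt{\bar p_j\zeta/n}+\zeta/n\big)\le C\sqrt{m\zeta/n}\,(\bar p_j+1/m).$$
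The same bound holds for $|\check{\mathbb E}_h\tilde g_j-\bar p_j|$. Because $p_j^\circ$ is linear in $\phi$, we obtain
$$|\tilde q_j-q_j^\circ|\le C\kappa^{-1}\sqrt{m\zeta/n}\,(\bar p_j+1/m)\le\epsilon q_j^\circ .$$

Let $\Omega_j=\mathbb E_h[\phi\phi^\top/q_j]$. Matrix Chernoff with $B=3m/(\kappa\eta)$ gives $\hat{\mathbb E}_h[\phi\phi^\top/q_j]\succeq(1-\epsilon)\Omega_j$. Altogether,
$$p_j^\circ\le(1+C\epsilon)\tilde q_j,\qquad\hat\Omega_j\succeq\frac{\Omega_j}{1+C\epsilon},\qquad\hat\Sigma_h\succeq(1-\epsilon)\Sigma_h. \tag{6}$$

### Step 3: The Martingale

Let $\mathcal F_h$ be generated by $\mathcal D_1$, $\mathcal D_2$, the tuples of $\mathcal D$ before stage $h$, and its stage-$h$ pairs. Let $I_h$ indicate that (6) holds and that (5) holds for $\tilde V_{h+1}$ and $\hat{\mathbf v}_h$. Then $I_h$, $\omega$, $\psi_j$ and $\hat{\mathbf c}$ are $\mathcal F_h$-measurable. Define
$$Z_h=Y_h+\hat{\mathbf v}_{h+1}^\top\mathbf w_{h+1}-\hat{\mathbf v}_h^\top\mathbf w_h,\qquad\text{so that}\qquad\sum_hZ_h=\sum_hY_h-v_1^\pi .$$

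Suppose $I_h=1$. The functions $u_j=\psi_j-\tilde z_j\omega+\phi^\top\hat\Sigma_h^{-1}\hat{\mathbf c}$ satisfy $\hat{\mathbb E}_h[u_j\phi]=0$, and
$$Z_h=\hat{\mathbb E}_h\Big[\omega(x)\big(r+V_{h+1}(s')-Q_h(x)\big)+\sum_ju_j(x)\tilde g_j(s')\Big].$$
Each $p_j^\circ$ is linear, so $\mathbb E[Z_h\mid\mathcal F_h]=\sum_j\hat{\mathbb E}_h[u_jp_j^\circ]=0$.

Up to a function of $x$, the summand equals $\omega r+\omega(V_{h+1}-\tilde V_{h+1})(s')+\sum_j\psi_j\tilde g_j(s')$. Jensen's inequality gives $(\sum_j\psi_j\tilde g_j)^2\le\sum_j\tilde g_j\psi_j^2$. Hence
$$K\,\mathbb E[Z_h^2\mid\mathcal F_h]\le\sigma_r^2\hat{\mathbb E}_h\omega^2+\Big(2H^2\alpha\sqrt{\hat{\mathbb E}_h\omega^2}+\sqrt{\textstyle\sum_j\hat{\mathbb E}_h[p_j^\circ\psi_j^2]}\Big)^2 .$$

By (5) and (6),
$$\sqrt{\hat{\mathbb E}_h\omega^2}=\|\hat{\mathbf v}_h\|_{\hat\Sigma_h^{-1}}\le(1+C\epsilon)\|\mathbf v_h\|_{\Sigma_h^{-1}}+CH\alpha/\sqrt\kappa\le C/\sqrt\kappa .$$
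The choice of $\hat{\mathbf c}$ gives
$$\sum_j\hat{\mathbb E}_h[\tilde q_j\psi_j^2]=\min_{\mathbf c}\sum_j\|\tilde z_j\hat{\mathbf v}_h-\mathbf c\|^2_{\hat\Omega_j^{-1}} .$$
Also $\|\tilde z_j\hat{\mathbf v}_h-z_j\mathbf v_h\|_2\le4H^2\alpha$. So (1), (6) and Lemma A.1(ii) yield
$$\sqrt{K\,\mathbb E[Z_h^2\mid\mathcal F_h]}\le(1+C\epsilon)\sqrt{R_h+T_h(q,z)}+CH^2\alpha/\kappa\qquad\text{when }I_h=1 .$$

The variables $I_hZ_h$ are martingale differences, so their second moments add. By Minkowski's inequality and (4),
$$\sqrt{K\,\mathbb E\big(\textstyle\sum_hI_hZ_h\big)^2}\le(1+C\epsilon)\sqrt{\textstyle\sum_h(R_h+T_h(q,z))}+C\epsilon .$$
If some $I_h$ vanishes, the clipped error is at most $H$. This event adds at most $\epsilon$ to the right side, which proves both error bounds.

### Step 4: The Default Parameters

Rounding to the unit grid preserves the mean and adds at most $1/4$ to the variance. The smoothing in (2) adds total mass $2\eta$. Thus
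$$\sigma_r^2+\sum_jq_j(z_j-\bar V)^2\le\tfrac14+\mathbb V_hV_{h+1}+\tfrac14+2\eta H^2\le\sigma_h^2. \tag{7}$$
Lemma A.1(i) now gives $R_h+T_h(q,z)\le G_h(\sigma_h^2,\mathbf v_h)=\|\mathbf v_h\|^2_{\Lambda_h^{-1}}$. ∎

## Appendix C. Proof of Theorem 4.3

### C.1 Upper Bounds

Fix $\epsilon<1/3$, $\eta$, and the grid size $m$. Use $\lfloor\epsilon K\rfloor$ episodes for each of $\mathcal D_1,\mathcal D_2$ and the rest for $\mathcal D$. For large $K$, Theorem 4.1 applies to the grid encoding for every $L_K$. It applies to the state encoding when $L_K\log K/K\to0$.

All copies have the same $\mathsf D_{m,\eta}$. They also have the same $\mathsf E_\eta$, because splitting replaces each $q_j$ by $L$ functions $q_j/L$.

Now compare a copy with an MDP that is $\rho$-close to it. As $\rho\to0$, uniformly in $L$ and in the copy:

- the occupancy measures change by factors $1+o(1)$;
- the values and the vectors $\mathbf v_h$ change by $o(1)$;
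- the reward variances are at most $(1+\rho)\sigma_r^2$;
- each $q_j$ changes by a factor $1+o(1)$, where for the grid we use $q_j\ge\eta/m$.

By (1) and Lemma A.1(ii), the coefficient in Theorem 4.1 is at most that of $M$ plus $o(1)$. Letting $\epsilon\to0$ bounds $\lim_\rho\limsup_K\mathcal R$ by $\mathsf D_{m,\eta}$ in the first regime and by $\mathsf E_\eta$ in the second.

Lemma A.1(iii) gives $\limsup_{\eta\to0}\mathsf E_\eta\le\mathsf E$. For the grid, take $2\Delta$ smaller than every gap between distinct values of each $V_{h+1}$. Each grid point then receives mass from at most one level set, whose value is within $\Delta$ of it. Give that grid point the function $\psi_j$ of this level set. Unused grid points cost nothing at $\eta=0$. Parts (ii) and (iii) of Lemma A.1 give
$$\limsup_{m\to\infty}\limsup_{\eta\to0}\mathsf D_{m,\eta}\le\mathsf D .$$

### C.2 A Least Favorable Path

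Take either the level sets or the single states as cells, and let $\mathsf B$ be the corresponding coefficient, $\mathsf D$ or $\mathsf E$. We may assume $\mathsf B>0$. At stage $h$, let $\mathbf c$ attain $T_h(p,z)$ and put
$$\delta_j=\big(\mathbb E_h[\phi\phi^\top/p_j]\big)^{-1}(z_j\mathbf v_h-\mathbf c).$$
The first-order condition for $\mathbf c$ is $\sum_j\delta_j=0$. Consequently
$$\sum_jz_j\mathbf v_h^\top\delta_j=\sum_j\mathbb E_h\big[(\phi^\top\delta_j)^2/p_j\big]=T_h(p,z). \tag{8}$$

For a state $s$ in a cell $j$ of size $n_j$, define
$$\mathbb P_h^t(s\mid x)=\mathbb P_h(s\mid x)+t\,\phi(x)^\top\delta_j/n_j .$$
Multiply the reward law at $x$ by the density $1+t(r-r_h(x))\phi(x)^\top\Sigma_h^{-1}\mathbf v_h$. This shifts its mean by $t\sigma_r^2\phi(x)^\top\Sigma_h^{-1}\mathbf v_h$, which is linear in $\phi$. For $t_0$ small enough, every $|t|\le t_0$ gives a linear MDP that is $\rho$-close to $M$.

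Let $J(t)$ be the target value. Let $I(t)$ be the sum over stages of the expected Fisher information in the reward and the next cell, given $x$. Both are smooth. Differentiating the Bellman equation and using (8) gives
$$J'(0)=\sum_h\mathbb E_{\pi,h}\big[\partial_tr_h^t+(\partial_t\mathbb P_h^t)V_{h+1}\big]=\mathsf B,\qquad I(0)=\mathsf B. \tag{9}$$

We use the van Trees inequality (Gill and Levit, 1995). Consider a smooth experiment with Fisher information $I_K(t)$. Let $\lambda$ be a smooth prior density on $[-t_0,t_0]$ that vanishes at the endpoints and has finite Fisher information $I_\lambda$. Then every estimator of $J(t)$ has Bayes squared error at least
$$\frac{(\int J'\lambda)^2}{\int I_K\lambda+I_\lambda}.$$
Suppose $I_K(t)\le KI(t)+o(K)$ uniformly in $t$. Multiplying by $K$, then letting $K\to\infty$ and $t_0\to0$, gives the lower bound $J'(0)^2/I(0)=\mathsf B$.

With single states as cells, $K$ trajectories have information exactly $KI(t)$. This proves the lower bound $\mathsf E$ near $M$. Attaching to each state an independent uniform label in $[L]$, ignored by the features and policies, gives an $L$-fold copy with the same information. So the bound $\mathsf E$ holds for every sequence $L_K$.

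### C.3 Hiding the States

Now take the level sets as cells. For each $h$, let $\tau_h$ be a permutation of $\mathcal S\times[L]$ that preserves the function $(s,u)\mapsto V_{h+1}(s)$. Define an MDP $M_\tau$ as follows.

- Its states are $\mathcal S\times[L]$, with a fixed initial state. Its actions are the pairs $x$ of $M$.
- In every state, action $x$ has the feature and reward law of $x$ in $M$.
- At stage $h$, action $x$ draws $s'\sim\mathbb P_h(\cdot\mid x)$ and an independent uniform $u\in[L]$, and moves to $\tau_h(s',u)$.
- The behavior policy ignores the state and draws $x$ from the stage-$h$ behavior occupancy of $M$.
- At stage $h\ge2$ in state $(s,u)$, the target policy draws $x$ from the law of $(s_h,a_h)$ under $\pi$ in $M$, conditioned on $V_h(s_h)=V_h(s)$. At stage 1 it uses the unconditional law.

The features and policies do not depend on $\tau$. In $M$ we have $\mathbb E_\pi[Q_h(s_h,a_h)\mid V_h(s_h)]=V_h(s_h)$. So backward induction shows that $(s,u)$ has value $V_h(s)$ at every stage $h\ge2$. Forward induction shows that the target's stage-$h$ action has the law of $(s_h,a_h)$ in $M$. Thus $M_\tau$ is an $L$-fold copy, with $f_h$ the first coordinate of $\tau_h^{-1}$.

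Substitute the path of Section C.2 for the laws of $s'$ and $r$, keeping the policies fixed. The resulting MDP is $\rho$-close to $M_\tau$. Its functions $J(t)$ and $I(t)$ depend on neither $\tau$ nor $L$, and they satisfy (9).

Draw the $\tau_h$ independently and uniformly. Under the behavior policy, the draws $(x,r,s',u)$ are independent across episodes and stages, and independent of $\tau$. Consider the experiment that reveals

- $x$, $r$, $u$ and $V_{h+1}(s')$ for every draw, and
- $s'$ itself for each draw whose $u$ equals that of another draw at the same stage.

Given all the draws, the sequence of observed states $\tau_h(s',u)$ at stage $h$ is uniform among sequences with the same values and the same pattern of equalities. These sequences are conditionally independent across stages. Both the values and the pattern are determined by the revealed data. The trajectories, averaged over $\tau$, can therefore be simulated from the revealed data without knowing $t$. So it suffices to bound the Bayes risk in the revealed experiment.

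The labels $u$ are independent of all the $(x,r,s')$, and their law does not involve $t$. A given label is repeated with probability at most $K/L$. Conditioning on the labels gives
$$I_K(t)\le KI(t)+C_MK^2/L ,$$
where $C_M$ bounds the sum over stages of the information in one full draw and does not depend on $L$. If $L_K/K\to\infty$, the last term is $o(K)$, and van Trees gives the lower bound $\mathsf D$. ∎

**Stage sampling.** In $M_\tau$, a stage-sampled dataset can be extracted from $2K$ trajectories, using one half for odd stages and the other half for even stages. The same argument therefore gives the lower bound $\mathsf D/2$ under stage sampling.

## Appendix D. Proof of Theorem 4.5

### D.1 The Upper Bound for a Simplex

Fix a stage, and regard the $w_i$ as linear forms on $\mathbb R^d$. For a vector $\mathbf b$, let $\psi_{\mathbf b}$ equal $w_i(\mathbf b)/\nu(\{\mathbf u_i\})$ at the vertex $\mathbf u_i$ and zero away from the vertices. It is feasible for $\mathbf b$ and linear in $\mathbf b$.

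For any $\psi$ feasible for $\mathbf b$, Cauchy–Schwarz gives $w_i(\mathbf b)^2=\mathbb E_h[w_i\psi]^2\le\mathbb E_h[w_i]\,\mathbb E_h[w_i\psi^2]$. If $\ell=\sum_i\ell(\mathbf u_i)w_i$ is a linear form that is nonnegative on $\mathcal P$, then
$$\mathbb E_h[\ell\psi_{\mathbf b}^2]=\sum_i\frac{\ell(\mathbf u_i)w_i(\mathbf b)^2}{\nu(\{\mathbf u_i\})}\le\Gamma\,\mathbb E_h[\ell\psi^2].$$
Hence $\mathbb E_h[\ell\psi_{\mathbf b}^2]\le\Gamma G_h(\ell,\mathbf b)$.

Taking $\ell=1$ gives $\sigma_r^2\mathbb E_h\psi_{\mathbf v_h}^2\le\Gamma R_h$. Next take $\ell=p_j$, with single states as cells. A variance is at most the second moment about any point, so for every $\mathbf c$,
$$\mathbb E_h[\psi_{\mathbf v_h}^2\mathbb V_hV_{h+1}]\le\sum_j\mathbb E_h\big[p_j(z_j\psi_{\mathbf v_h}-\psi_{\mathbf c})^2\big]\le\Gamma\sum_jG_h(p_j,z_j\mathbf v_h-\mathbf c).$$
Minimizing over $\mathbf c$ and summing over $h$ gives $\mathsf W\le\Gamma\mathsf E\le\Gamma\mathsf D$.

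### D.2 Reduction to One Transition

Take linear forms $\ell_1,\dots,\ell_N$ that are nonnegative and sum to one on $\mathcal P$. Take distinct numbers $z_j$ and a point $\mathbf v\in\mathcal P$. With feature law $\nu$ and target mean $\mathbf v$, set
$$\mathsf W_0=G\Big(\sum_j\ell_jz_j^2-\big(\sum_j\ell_jz_j\big)^2,\ \mathbf v\Big),\qquad\mathsf D_0=T(\ell,z).$$
We claim that $\sup\mathsf W/\mathsf D\ge\mathsf W_0/\mathsf D_0$ whenever $\mathsf W_0>0$.

Let $H=2$ and $\mathcal S=[N]$. The actions are the support points of $\nu$, with $\phi(s,a)=a$ and behavior law $\nu$. Set $\mathbb P_h(j\mid a)=(1-\beta)\ell_j(a)+\beta/N$. Rewards are deterministic. They are zero at stage 1, and at stage 2 they are given by a linear form with range $[0,1]$ on $\mathcal P$.

Let the target policy have mean feature $\mathbf v$ at stage 1. At stage 2, let it mix actions so that $V_2(j)=cz_j+c'$ for some $c>0$. This instance is regular, and stage 2 contributes nothing to $\mathsf W$ or $\mathsf D$.

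Concavity of the variance gives $\mathsf W\ge(1-\beta)c^2\mathsf W_0$. Lemma A.1(iii) gives $\limsup_{\beta\to0}\mathsf D\le c^2\mathsf D_0$. This proves the claim.

### D.3 Sharpness for a Simplex

Fix $i$ and $b>1$. Take
$$\mathbf v=\mathbf u_i,\qquad \ell=\tfrac12(w_i,\ w_i,\ 1-w_i,\ 1-w_i),\qquad z=(1,-1,b,-b).$$
The choice $\mathbf c=0$ gives $\mathsf D_0\le G(w_i,\mathbf u_i)+b^2G(1-w_i,\mathbf u_i)$.

The second term is zero, as a function supported at $\mathbf u_i$ shows. For the first, start from the constant $\psi=1/\mathbb E_\nu w_i$. It can be made feasible by changing it at the other vertices, where $w_i=0$. Thus $\mathsf D_0\le1/\mathbb E_\nu w_i$.

The conditional variance is $q=w_i+b^2(1-w_i)$. Feasible functions have mean one, so Cauchy–Schwarz gives $\mathsf W_0\ge1/\mathbb E_\nu[1/q]$. This tends to $1/\nu(\{\mathbf u_i\})$ as $b\to\infty$. Maximizing over $i$ gives $\Gamma(\nu)$.

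### D.4 All Other Polytopes

If $\mathcal P$ is not a simplex, it has $N>d$ facets, because its dimension is $d-1$. Let $\ell_j$ be a linear form that is nonnegative on $\mathcal P$ and vanishes there exactly on facet $j$.

By Farkas' lemma, $1-t\sum_j\ell_j$ is a nonnegative combination of the $\ell_j$ for small $t>0$. We may therefore rescale them by positive factors so that $\sum_j\ell_j=1$ on $\mathcal P$.

Let $\mathbf v$ be the mean of $\nu$, so that every $\ell_j(\mathbf v)>0$. The forms $\ell_j/\ell_j(\mathbf v)$ are distinct. Choose $\mathbf c$ so that the numbers
$$z_j=\ell_j(\mathbf c)/\ell_j(\mathbf v)$$
are distinct. Then $z_j\mathbf v-\mathbf c$ lies in $\ker\ell_j$, which is spanned by the vertices of facet $j$. So some function feasible for $z_j\mathbf v-\mathbf c$ is supported where $\ell_j=0$. Hence $\mathsf D_0=0$.

Suppose $\mathsf W_0=0$. Then $\mathbf v$ lies in the span of the support points with zero variance. Since the $z_j$ are distinct, exactly one $\ell_j$ is nonzero at each such point. Every $j$ must occur in this way, because $\ell_j(\mathbf v)\ne0$. The forms $\ell_j$ are then linearly independent, which contradicts $N>d$. Thus $\mathsf W_0>0$, and both suprema are infinite. ∎

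## Appendix E. Proofs for the Examples

### E.1 Proof of Theorem 5.1(a)

Constants in this subsection may depend on $A$. Fix $h$ and put $H_h=H-h+1$. Since $R_h\le3$, it suffices to show $T_h(q,z)\lesssim1$. We use only that the $q_j\ge0$ are affine in $\phi$ and satisfy
$$\sum_jq_j(z_j-\bar V)^2\le\sigma_h^2. \tag{10}$$
This holds for the default grid by (7). It also holds for the level-set probabilities that define $\mathsf D$.

Lemma A.1(i) gives $T_h\le\|\mathbf v_h\|^2_{\Lambda_h^{-1}}\le AH_h^2$. We may therefore assume that $H_h$ exceeds a large constant.

**The matrix $\Lambda_h$ forces three separated values.** The upper bound on $(\Lambda_h)_{44}$ gives $\sigma_h^2\ge H_h^2/(36A)$ at every edge point. The edge points thus contribute $O(H_h^{-2})$ to each $(\Lambda_h)_{ii}$ with $i\le3$. The lower bound on that entry then gives $\sigma_h^2\lesssim1$ at corner $i$.

Let $y_i$ be the value of $\bar V$ at corner $i$. By linearity, the equal mixture of the transition laws at corners $i$ and $k$ is also the equal mixture of the laws at the two edge points between them. The first description shows that $V_{h+1}$ has variance $(y_i-y_k)^2/4+O(1)$ under this mixture. The second, with concavity of the variance, shows that this variance is $\gtrsim H_h^2$. Since the $y_i$ lie in $[0,H_h]$,
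$$|y_i-y_k|\asymp H_h\qquad(i\ne k). \tag{11}$$

**Choice of the functions $\psi_j$.** Write $\mathbf v_h=\mathbb E_h[\psi^0\phi]+v\,\mathbf e_4$, where $|v|\le1$ and $\psi^0=O(1)$ is supported on the corners. Let $\chi_i$ equal $9f$ at the two edge points opposite corner $i$, and zero elsewhere. Then $\mathbb E_h[\chi_i\phi]=\mathbf e_4$.

Let $i(j)$ be the index of a point among $y_1,y_2,y_3$ nearest to $z_j$, and set
$$\psi_j=(z_j-\bar V)\psi^0+v\,(z_j-y_1)\chi_{i(j)} .$$
This is feasible for $z_j\mathbf v_h-\mathbf c$, where $\mathbf c=\mathbb E_h[\bar V\psi^0\phi]+vy_1\mathbf e_4$ does not depend on $j$.

Write $q_j(k)$ for the value of $q_j$ at corner $k$. Since $q_j$ is affine, its sum over the support of $\chi_{i(j)}$ equals $\sum_{k\ne i(j)}q_j(k)$. For $k\ne i(j)$, (11) gives $|z_j-y_k|\ge|y_k-y_{i(j)}|/2\gtrsim H_h$, and hence $|z_j-y_1|\lesssim|z_j-y_k|$. Therefore
$$T_h(q,z)\le\sum_j\mathbb E_h[q_j\psi_j^2]\lesssim\sum_{k=1}^3\sum_jq_j(k)(z_j-y_k)^2\lesssim1,$$
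where the last step is (10) at the corners. The error bound follows from Theorem 4.1. ∎

### E.2 Proof of Theorem 5.1(b)

Take states $\{1,2,3\}$ and $\beta=1/(6H^2)$. The behavior policy is uniform on nine actions whose features form the support of $\nu_0$. The target policy always plays a tenth action, whose feature in state $s$ is $\phi(\mathbf e_s,1)$. At feature $\phi(p,f)$, set
$$\mathbb P_h(j\mid p,f)=(1-3\beta)p_j+\beta,\qquad r=\tfrac15\sum_jjp_j\pm\tfrac15,$$
with a fair random sign. This is a regular linear MDP. It also meets the normalizations of Min et al., namely $\|\gamma_h\|_2\le1$ and $\|\int g\,d\mu_h\|_2\le\sqrt d$ for $|g|\le1$.

The Bellman equation gives $V_{h+1}(j)=\theta_hj+\text{const}$, where
$$\theta_h=\tfrac15\sum_{t=0}^{H-h-1}(1-3\beta)^t\in\big[\tfrac{H-h}{10},\tfrac{H-h}5\big].$$
The next-value variance is at most $8\beta\theta_h^2\le1$ at the corners, and is of order $\theta_h^2$ at the edge points. It does not depend on the sign of $f$, so $\Lambda_h$ is block diagonal. It follows that $\Lambda_h$ is within absolute constant factors of $\Lambda_h^0$.

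The fourth coordinate of $\mathbf v_h$ is $1/2$, so $\|\mathbf v_h\|_{\Lambda_h^{-1}}\asymp H-h+1$. Every $\psi$ feasible for $\mathbf v_h$ has $\mathbb E_h[\psi f]=1$, and thus $\mathbb E_h[\psi^2f^2]\ge1$. This gives $\mathsf W\gtrsim\sum_h\theta_h^2\asymp H^3$. Section E.1 gives $\mathsf D\lesssim H$, and Proposition 3.1 supplies the remaining inequalities. ∎

### E.3 Proof of Proposition 5.2

Take states $\{1,2,3\}$ with uniform initial distribution. The logged features are uniform on the six points $\frac23\mathbf e_i+\frac13\mathbf e_k$ with $i\ne k$. In state $s$, the target action has feature $\mathbf e_s$. With $\beta$ and $\theta_h$ as above, set
$$\mathbb P_h(j\mid x)=(1-3\beta)\phi_j+\beta,\qquad r=\tfrac15(1+\phi_1)\pm\tfrac15 .$$
Then $\mathbf v_h=\frac13(1,1,1)=\mathbb E_h\phi$ and $R_h=1/25$. Up to an additive constant, $V_{h+1}=(\theta_h,0,0)$. The choice $\psi=1$ gives $\mathsf W\lesssim H^3$.

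For $\mathsf E$, take $\mathbf c=\theta_h\mathbf e_1/3$. The $j$-th coordinate of $z_j\mathbf v_h-\mathbf c$ is zero. So there is a feasible $\psi_j=O(\theta_h)$ supported on the two logged features with $\phi_j=0$, where $p_j=\beta$. Thus $T_h=O(\beta\theta_h^2)=O(1)$ and $\mathsf E\asymp H$.

For $\mathsf D$, each stage $h<H$ has two cells, with probabilities $p=\mathbb P_h(1\mid x)$ and $1-p$. Any feasible pair satisfies $\mathbb E_h[(\psi_1-\psi_2)\phi_1]=\theta_h/3$. Moreover,
$$p\psi_1^2+(1-p)\psi_2^2\ge p(1-p)(\psi_1-\psi_2)^2,$$
and $p\in[\frac13,\frac23]$ at every logged feature with $\phi_1\ne0$. Cauchy–Schwarz gives $T_h\gtrsim\theta_h^2$. Hence $\mathsf W\ge\mathsf D\gtrsim H^3$. ∎
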